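\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Vct}{V^{\mathrm{ct}}}
\newcommand{\rk}{\operatorname{rank}}

\title{Admissible simultaneous false discovery proportion bounds via knockoffs and trimmed closed testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct simultaneous false discovery proportion bounds for knockoff statistics that cannot be uniformly improved. Li, Maathuis and Goeman proved that their interpolation bound, which includes the bound of Katsevich and Ramdas, equals a closed testing bound. They improved it by letting the critical values grow with the size of the tested set. We first extend their identity to these size-dependent critical values. We then characterize admissibility for a class of closed tests containing theirs, and find that at the usual levels no choice of their critical values is admissible once there are nine or more variables. Our main result turns each of these bounds into an explicit, non-randomized and admissible bound that is never larger. It can be computed in polynomial time whenever the critical values are constant or grow in steps of at most one. The gain in certified true discoveries can be linear in the number of variables.
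\end{abstract}

\section{Introduction}

\subsection{Simultaneous inference and admissibility}

Let $\mN\subseteq[p]=\{1,\dots,p\}$ index the true null hypotheses. A data-dependent function $V$ with $V(R)\in\{0,\dots,|R|\}$ is a \emph{valid} bound at level $\alpha\in(0,1)$ if
\begin{equation}\label{valid}
\Prob\big(|R\cap\mN|\le V(R)\ \text{for all }R\subseteq[p]\big)\ge 1-\alpha
\end{equation}
for every distribution in the model. Then $V(R)/\max\{1,|R|\}$ bounds the false discovery proportion (FDP) of any set $R$, even one chosen after seeing the data \citep{GW06,GS11}. A valid bound $V$ is \emph{admissible} if there is no other valid bound $V'$ with $V'(R)\le V(R)$ for all data and all $R$. All bounds in this paper are non-randomized.

\citet{GHS21} showed that admissible bounds must come from closed testing \citep{MPG76}. Their converse concerns procedures that are defined consistently across families of hypotheses, and it does not settle admissibility for one fixed family. \citet{TLH26} and \citet{PBD26} showed that closed testing bounds are exactly those that logical deduction cannot sharpen, which is weaker than admissibility. \citet{COI26} characterized admissibility for a fixed family of arbitrarily dependent e-values. They showed that admissible local tests do not suffice, and obtained admissible improvements by adjusting the tests in decreasing order of intersection size. We study the corresponding problem for knockoffs.

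\subsection{Knockoff framework}

Knockoff methods \citep{BC15,CFJL18} produce statistics $\bW=(W_1,\dots,W_p)$ whose null signs are fair coin flips. \citet{JS16} used them to control the $k$-familywise error rate, and \citet{KR20} obtained a simultaneous FDP bound, which we call KR. Further envelopes were given by \citet{E23} and \citet{MBR23}.

The closest work to this paper is \citet{LMG24}. They introduced a class of interpolation bounds, called KJI, which contains KR. Their main theorem states that KJI equals closed testing with local tests whose critical values do not depend on the tested set. Calibrating these values separately for each set size gives a uniformly better bound, called KCT. This produces a chain of improvements from KR to KJI to KCT, and leaves open where the chain ends. Since there are finitely many sign vectors, an admissible end point exists. The difficulty is to find one that can be written down and computed.

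\subsection{Outline of the paper and contributions}

In Section~\ref{sec:ct} we show that KCT is itself an interpolation bound, with critical values selected by the data (Theorem~\ref{thm:closed}). The main theorem of \citet{LMG24} is the constant case. We then give a necessary and sufficient condition for admissibility (Theorem~\ref{thm:criterion}), which KR, KJI and KCT all fail at the usual levels.

Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. A single trimming step produces a bound that is never larger than KCT and is admissible among all valid bounds. Under the hypotheses of the main theorem of \citet{LMG24}, it needs no additional assumption and takes $O(p\log p)$ arithmetic operations per set after preprocessing. The same step applies to the other envelopes cited above.

Section~\ref{sec:gain} quantifies the gain, and Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material.

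\section{Preliminaries}\label{sec:prelim}

\subsection{Knockoff signs and the coin-flip property}

We label the variables so that $|W_1|>\dots>|W_p|>0$ and argue conditionally on these magnitudes. Write
\[
M=\{i:W_i<0\},\qquad q=|M|,\qquad T_n=\lceil(1-\alpha)2^n\rceil .
\]

\begin{definition}
The vector $\bW$ has the \textbf{coin-flip property} if, given the magnitudes and the non-null signs, the null signs are independent and uniform on $\{+,-\}$. It has the \textbf{weak coin-flip property} if this holds given the magnitudes alone.
\end{definition}

Fixed-X and model-X knockoff statistics have the first property, because their law is invariant under changing the signs of any fixed set of nulls \citep{BC15,CFJL18}. \citet{LMG24} state only the weak one. Unless we say otherwise, the model consists of all null sets and laws of $\bW$ with the coin-flip property. A competitor in the definition of admissibility therefore only has to be valid under this property, and it may use the magnitudes. We say that a bound \emph{errs} if the event in \eqref{valid} fails.

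A \emph{word} is a finite sequence of pluses and minuses. For $I\subseteq[p]$, the word $w(I,M)$ lists the elements of $I$ in increasing order, with a minus for those in $M$ and a plus for the others. We write $|w|_+$ and $|w|_-$ for the letter counts, and $w{+}$ and $w{-}$ for $w$ with one letter appended. Let $P_v(w)$ be the number of pluses before the $v$-th minus, with $P_v(w)=|w|_+$ if $|w|_-<v$.

A \emph{flip} changes a plus into a minus. A \emph{delay} replaces two adjacent letters ${+}{-}$ by ${-}{+}$. Both weaken the evidence against the null. A set of words is \emph{monotone} if it is closed under flips and delays.

\subsection{Interpolation and closed testing}

Fix positive integers $v_1<\dots<v_m$ with $m\le p$. Let $S(v)$ be the set of indices with positive sign that precede the $v$-th negative sign, or all positive indices if $q<v$. For positive integers $\bk=(k_1,\dots,k_m)$, the interpolation bound is
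\begin{equation}\label{interp}
V_{\bk}(R)=\min\Big\{|R|,\ \min_{i\in[m]}\big(k_i-1+|R\setminus S(v_i)|\big)\Big\}.
\end{equation}
KR is the case $v_i=i$ and $k_i=\lfloor\kappa i\rfloor+1$ for $i\in[p]$, where $\kappa=\log(1/\alpha)/\log(2-\alpha)>1$ \citep[Section 3.3]{LMG24}.

A \emph{suite} is a sequence of acceptance regions $K_n\subseteq\{+,-\}^n$ with $|K_n|\ge T_n$, for $n=0,\dots,p$. It is monotone if each $K_n$ is. A set $J$ is \emph{locally accepted} if $w(J,M)\in K_{|J|}$. The closed testing bound is
\begin{equation}\label{ct}
\Vct(R)=\max\{|R\cap J|: J\text{ is locally accepted}\}.
\end{equation}
It is valid because $\mN$ is locally accepted with probability at least $1-\alpha$.

We say that a word $w$ \emph{obeys} $\bk$ if $P_{v_i}(w)<k_i$ for all $i$. Equivalently, for every $i$, it has fewer than $k_i$ pluses among its first $k_i+v_i-1$ letters. A \emph{boundary suite} is a suite in which $K_n$ consists of the words of length $n$ that obey some given vector $\bk^n$. Boundary suites are monotone, and they are the local tests of KCT. The main theorem of \citet[Section 4.2]{LMG24} reads
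\begin{equation}\label{lmg}
\bk^0=\dots=\bk^p=\bk\quad\Longrightarrow\quad \Vct=V_{\bk}.
\end{equation}
We use two conditions, both for $0\le n<p$ and $i\in[m]$:
\begin{itemize}
\item[(A1)] $k_i^n\le k_i^{n+1}$.
\item[(A2)] $k_i^{n+1}\le k_i^n+1$.
\end{itemize}
Condition (A1) is the inequality that \citet{LMG24} invoke, for arbitrary $p$, to conclude that KCT improves on KJI. Condition (A2) is needed only for the running time. Both hold in the constant case. Both can also be enforced during calibration: obtain $\bk^n$ from $\bk^{n+1}$ by lowering each entry by at most one, as long as $|K_n|\ge T_n$.

\section{Closed testing with size-dependent local tests}\label{sec:ct}

\subsection{A closed form}

Our first result extends \eqref{lmg} from KJI to KCT.

\begin{theorem}\label{thm:closed}
For a boundary suite satisfying (A1), let
\[
h=h(M)=\max\{n\in\{0,\dots,p\}: V_{\bk^n}([p])\ge n\}.
\]
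Then $\Vct(R)=V_{\bk^h}(R)$ for all $R\subseteq[p]$.
\end{theorem}

Finding $h$ takes $O(mp)$ operations, after which each set takes $O(p)$. The shortcut of \citet{LMG24} uses up to order $p^2$ local tests per set. The number $h$ is the knockoff analogue of the quantity introduced by \citet{H88}, which gives similar formulas for Simes-type tests \citep{GMKS19,GHS21}.

\subsection{A characterization of admissibility}

The next result holds for all monotone suites. These include the rank-weighted local tests of \citet{LMG24}, and boundary suites that violate (A1).

\begin{theorem}\label{thm:criterion}
For a monotone suite, $\Vct$ is admissible if and only if
\begin{itemize}
\item[(i)] $|K_n|=T_n$ for all $n\le p$, and
\item[(ii)] for all $n<p$ and $u\in\{+,-\}^n$,
\[
u{+}\in K_{n+1}\ \Longrightarrow\ u\in K_n\ \Longrightarrow\ u{-}\in K_{n+1}.
\]
\end{itemize}
\end{theorem}

Condition (i) says that each local test exhausts its level. Condition (ii) says that tests of neighbouring sizes fit together, which calibrating each size separately does not ensure. Boundary suites typically fail already at (i).

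\begin{corollary}\label{cor:never}
Let $\alpha\in\{0.1,0.05,0.01\}$ and $p\ge9$. Then $\Vct$ is inadmissible for every boundary suite. In particular, KR, KJI and KCT are inadmissible for all tuning parameters.
\end{corollary}

\section{Admissible FDP bounds via trimmed closed testing}\label{sec:main}

\subsection{The construction and the main theorem}

Instead of recalibrating the local tests, we recalibrate what closed testing actually does at each possible null set. For $N\subseteq[p]$, let
\begin{equation}\label{AN}
A_N=\big\{w(N,M): M\subseteq N,\ \ w(J,M)\in K_{|J|}\text{ for some }J\supseteq N\big\}.
\end{equation}
Here $M$ ranges over all subsets of $N$, so $A_N$ does not depend on the data. It consists of the sign patterns for which $\Vct$ does not err when $\mN=N$ and all non-null signs are positive. It contains $K_{|N|}$, so it has at least $T_{|N|}$ elements. Any excess is unused level.

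Order the words of a given length by setting $u\prec w$ if
\begin{itemize}
\item $|u|_+<|w|_+$, or
\item $|u|_+=|w|_+$, and $u$ has a plus at the last position where $u$ and $w$ differ.
\end{itemize}
Up to reversing the coordinates, this is the simplicial order of \citet{H66}. Let $\rk_N(w)=|\{u\in A_N:u\preceq w\}|$. We keep the first $T_{|N|}$ words of $A_N$,
\[
B_N=\{w\in A_N:\rk_N(w)\le T_{|N|}\},
\]
and define the \emph{trimmed bound}
\begin{equation}\label{star}
V^*(R)=\max\{|R\cap J|: J\supseteq M,\ w(J,M)\in B_J\}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider a boundary suite satisfying (A1).
\begin{itemize}
\item[(i)] $V^*$ is valid, and $V^*(R)\le\Vct(R)\le V_{\bk^p}(R)$ for all data and all $R$.
\item[(ii)] $V^*$ is admissible. For every null set of size $n$, if all non-null signs are positive, it errs with probability exactly $\lfloor\alpha2^n\rfloor/2^n$.
\item[(iii)] Algorithm~\ref{alg} returns $V^*(R)$. Under (A2) it can be run in $O(p^3\log p)$ arithmetic operations on integers of $O(p)$ bits.
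\item[(iv)] If $\bk^n$ does not depend on $n$, then $V^*$ is also valid and admissible under the weak coin-flip property. The algorithm then takes $O(p\log p)$ such operations per set, after $O(p^2)$ operations that do not involve the data.
\end{itemize}
\end{theorem}

The main point of the proof is that the $2^p$ separate trimmings are consistent with one another. If a set $N\supseteq M$ is rejected after trimming, then so is every superset of $N$. Hence none of the recovered level is lost again when the maximum in \eqref{star} is taken.

The idea of reallocating rejection probability that closed testing cannot use appears in \citet{RSW11}. Lexicographic refinements of discrete local tests are used by \citet{CWFF26} for permutation tests.

As an illustration, take $\alpha=0.05$, $p=6$ and the signs ${+}{+}{+}{+}{-}{+}$. A boundary that rejects this word rejects at least four words of length six, while only three are allowed. So KCT certifies no true discovery, however it is tuned. If we start from KR, this word is the last of the $62$ words in $A_{[6]}$, and $T_6=61$. Thus $V^*$ certifies a true discovery among the five positive variables.

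\subsection{An exact shortcut}

The region $B_N$ depends on the location of $N$ as well as its size, so the shortcut of \citet{LMG24} does not apply directly. Nevertheless, as in their algorithm, it is enough to check one set of each size. The ranks are computed by the recursions in Appendix~\ref{app:alg}.

\begin{algorithm}[h]
\caption{\textbf{: The trimmed bound}}\label{alg}
\textbf{Input}: a set $R$, the negative set $M$, and a boundary suite satisfying (A1).\\
\textbf{Output}: $V^*(R)$.
\begin{enumerate}
\item Compute $h$ as in Theorem~\ref{thm:closed}. This step can be skipped if $\bk^n$ is constant.
\item For $0\le t\le|R\setminus M|$, let $J_t$ consist of $M$ and the $t$ largest indices in $R\setminus M$. Call $t$ \emph{retained} if $w(J_t,M)$ obeys $\bk^h$ and $\rk_{J_t}(w(J_t,M))\le T_{q+t}$.
\item Find the largest retained $t$ by bisection, and return $|R\cap M|+t$.
\end{enumerate}
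\end{algorithm}

\subsection{Uniform improvement of other envelopes}

Let $\widehat R_i=[i]\setminus M$ and $d_i=|[i]\cap M|$. Theorem~\ref{thm:main} applies to every envelope for the sets $\widehat R_i$ that is monotone in $i$ and $d_i$.

\begin{corollary}\label{cor:env}
Let $f:[p]\times\{0,\dots,p\}\to[0,\infty)$ be nondecreasing in both arguments. Suppose that $\Prob(|\widehat R_i|\le f(i,d_i)\text{ for all }i)\ge1-\alpha$ when $\mN=[p]$. Then there is an explicit constant boundary suite whose trimmed bound satisfies
\[
V^*(R)\le\min_{i\in[p]}\big\{f(i,d_i)+|R\setminus\widehat R_i|\big\},\qquad R\subseteq[p].
\]
\end{corollary}

This covers the envelopes of \citet{MBR23} in the knockoff setting. The non-randomized bands of \citet{E23} are of the form \eqref{interp} after interpolation. Each of them therefore has an admissible uniform improvement at the cost stated in Theorem~\ref{thm:main}(iv).

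\section{The size of the improvement}\label{sec:gain}

Let $\delta=\min_{n\le p}\{2^{-n}|K_n|-(1-\alpha)\}$ be the smallest unused level of the local tests. The next result shows that trimming acts as a cap, near $q$, on the number of positive nulls.

\begin{proposition}\label{prop:cap}
Consider a boundary suite satisfying (A1).
\begin{itemize}
\item[(i)] If $\delta>0$ and $L=\log(1/\delta)$, then $V^*(R)\le|R\cap M|+q+2\sqrt{qL}+2L$ for all $R$.
\item[(ii)] For KR and every $p$, we have $\delta\ge2^{-k_1}\{\alpha(2-\alpha)^{k_1}-1\}>0$.
\item[(iii)] If $\alpha\le1/2$ and $\Vct(R\setminus M)<q$, then $V^*(R)=\Vct(R)$.
\end{itemize}
\end{proposition}

At $\alpha=0.05$, part (ii) gives $\delta\ge0.0128$. The trimmed KR bound for any set of positive variables is then at most $q+4.2\sqrt q+8.8$. The corresponding cap in KR is $\lfloor\kappa(q+1)\rfloor$, with $\kappa\approx4.49$. This can be the difference between certifying almost none of the non-nulls and almost all of them.

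\begin{proposition}\label{prop:linear}
Fix the magnitudes. Let each variable be non-null independently with probability $\pi\in(0,1)$, let the non-null signs be positive, and let $p\to\infty$. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] the suite is that of KR, and $\pi<(\kappa-1)/(\kappa+1)$;
\item[(b)] the suite is a boundary suite with (A1) and $\max_i(k_i^p+v_i)=o(p)$, and $\alpha$ is rational but not dyadic.
\end{itemize}
Then, with $R_+=[p]\setminus M$,
\[
\max_{R}\{|R|-\Vct(R)\}=o_P(p),\qquad |R_+|-V^*(R_+)\ge\pi p-o_P(p).
\]
In case (a), the two $o_P(p)$ terms are $O_P(1)$ and $O_P(\sqrt p)$, respectively.
\end{proposition}

At $\alpha=0.05$, case (a) covers all $\pi\le0.63$. Case (b) includes KCT with any fixed $\bv$ and bounded critical values satisfying (A1), however carefully these are calibrated.

\section{Discussion}\label{sec:disc}

We extended the identity of \citet{LMG24} to size-dependent critical values, determined when closed testing with a monotone suite is admissible, and ended the chain of uniform improvements with an explicit admissible bound.

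Admissibility here is relative to non-randomized bounds and to the full coin-flip model, and it does not single out a best bound. The choice of $\bv$ and $\bk^n$ still matters. By Proposition~\ref{prop:cap}(iii), trimming changes only the bounds for large sets, and the gain may be small when the local tests nearly exhaust their level. We report no simulations.

Two questions remain open. The first is whether an admissible improvement can be computed in polynomial time without (A2). The second is whether a comparably simple construction exists without (A1), or for rank-weighted tests. Theorem~\ref{thm:criterion} applies to those suites, but the proof of Theorem~\ref{thm:main} does not.

\begin{thebibliography}{99}
\bibitem[Barber and Cand\`es(2015)]{BC15} Barber, R.~F. and Cand\`es, E.~J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43:2055--2085.
\bibitem[Blanchard et al.(2020)]{BNR20} Blanchard, G., Neuvial, P., and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. \emph{Ann. Statist.}, 48:1281--1303.
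\bibitem[Cand\`es et al.(2018)]{CFJL18} Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80:551--577.
\bibitem[Clerico et al.(2026)]{COI26} Clerico, E., Ota, H., and Imaizumi, M. (2026). Local simultaneous true-discovery bounds. arXiv:2612.07282.
\bibitem[Corradini et al.(2026)]{CWFF26} Corradini, G., Wright, M.~N., Foraita, R., and Finos, L. (2026). Power improvements and exact shortcuts for closed permutation maxT testing with discrete data. arXiv:2611.09231.
\bibitem[Ebadi et al.(2023)]{E23} Ebadi, A., Luo, D., Freestone, J., Noble, W.~S., and Keich, U. (2023). Bounding the FDP in competition-based control of the FDR. arXiv:2302.11837.
\bibitem[Genovese and Wasserman(2006)]{GW06} Genovese, C.~R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. \emph{J. Amer. Statist. Assoc.}, 101:1408--1417.
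\bibitem[Goeman et al.(2021)]{GHS21} Goeman, J.~J., Hemerik, J., and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. \emph{Ann. Statist.}, 49:1218--1238.
\bibitem[Goeman et al.(2019)]{GMKS19} Goeman, J.~J., Meijer, R.~J., Krebs, T.~J.~P., and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. \emph{Biometrika}, 106:841--856.
\bibitem[Goeman and Solari(2011)]{GS11} Goeman, J.~J. and Solari, A. (2011). Multiple testing for exploratory research. \emph{Statist. Sci.}, 26:584--597.
\bibitem[Harper(1966)]{H66} Harper, L.~H. (1966). Optimal numberings and isoperimetric problems on graphs. \emph{J. Combin. Theory}, 1:385--393.
\bibitem[Hommel(1988)]{H88} Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. \emph{Biometrika}, 75:383--386.
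\bibitem[Janson and Su(2016)]{JS16} Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. \emph{Electron. J. Stat.}, 10:960--975.
\bibitem[Katsevich and Ramdas(2020)]{KR20} Katsevich, E. and Ramdas, A. (2020). Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. \emph{Ann. Statist.}, 48:3465--3487.
\bibitem[Li et al.(2024)]{LMG24} Li, J., Maathuis, M.~H., and Goeman, J.~J. (2024). Simultaneous false discovery proportion bounds via knockoffs and closed testing. \emph{J. R. Stat. Soc. B}, 86:966--986. arXiv:2212.12822.
\bibitem[Marcus et al.(1976)]{MPG76} Marcus, R., Peritz, E., and Gabriel, K.~R. (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika}, 63:655--660.
\bibitem[Meah et al.(2023)]{MBR23} Meah, I., Blanchard, G., and Roquain, E. (2023). False discovery proportion envelopes with $m$-consistency. arXiv:2306.07819.
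\bibitem[P\'erier et al.(2026)]{PBD26} P\'erier, R., Blanchard, G., and Durand, G. (2026). On strongly coherent confidence envelopes for the false discoveries. arXiv:2610.22601.
\bibitem[Romano et al.(2011)]{RSW11} Romano, J.~P., Shaikh, A.~M., and Wolf, M. (2011). Consonance and the closure method in multiple testing. \emph{Int. J. Biostat.}, 7(1):1--25.
\bibitem[Tran et al.(2026)]{TLH26} Tran, N., Leung, D., and Hemerik, J. (2026). Interpolation and coherence in multiple testing. arXiv:2610.18205.
\end{thebibliography}

\appendix
\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

Appendix~\ref{app:facts} lists elementary facts, Appendix~\ref{app:proofs} contains the main proofs, and Appendix~\ref{app:alg} treats the algorithm.

\section{Five elementary facts}\label{app:facts}

\begin{itemize}
\item[(F1)] $P_v(w)$ is the largest number of pluses in a prefix of $w$ with fewer than $v$ minuses. It does not increase under a flip, a delay, deletion of a plus, insertion of a minus, or deletion of the last letter. So these operations preserve obeying $\bk$. Moreover, $w$ obeys $\bk$ if and only if every prefix, with $c$ pluses and $d$ minuses say, has $c<k_i$ for all $i$ with $v_i>d$.

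\item[(F2)] Moving a plus to the right, or a minus to the left, is a possibly empty sequence of delays. In particular, this describes the change in $w(J,M)$ when some $j\in J\setminus M$ is replaced by a larger $j'\notin J\cup M$.

\item[(F3)] Let $B\subseteq\{+,-\}^n$ be closed under flips, and fix a set of positions. Among all words that are minus at these positions, the proportion lying in $B$ is at least $|B|/2^n$. Indeed, flipping maps the words of $B$ with any given pattern at these positions injectively to those with the all-minus pattern. For the same reason, at most half of the words in $B$ have a plus at a given position.

\item[(F4)] Flips and delays make a word smaller in the order $\prec$. If $u\preceq w$, then $u{-}\prec u{+}\preceq w{+}$.

\item[(F5)] $T_0=1$ and $2T_n-1\le T_{n+1}\le2T_n$.
\end{itemize}

\section{Main proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:closed}}

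\begin{proof}
Write $S_i=S(v_i)$. These sets are nested and disjoint from $M$. Call $J$ \emph{$\bk$-feasible} if $|J\cap S_i|<k_i$ for all $i$. By (F1),
\begin{equation}\label{feas}
|J\cap S_i|=P_{v_i}(w(J\cup M,M))\le P_{v_i}(w(J,M)).
\end{equation}
So $J$ is $\bk$-feasible if $w(J,M)$ obeys $\bk$, and the converse holds if $J\supseteq M$.

\textbf{Step 1: Every maximal $\bk$-feasible subset $J$ of $R$ has size $V_\bk(R)$.} Here maximal refers to inclusion. This slightly strengthens Proposition 2.5 of \citet{BNR20}. Feasibility gives $|J|\le V_\bk(R)$, which settles the case $J=R$. If $J\ne R$, some constraint is tight. Let $i$ be the largest index with $|J\cap S_i|=k_i-1$. Adding an element outside $S_i$ affects no tight constraint, so $R\setminus S_i\subseteq J$ by maximality. Hence $|J|=k_i-1+|R\setminus S_i|\ge V_\bk(R)$.

\textbf{Step 2: $\Vct\le V_{\bk^h}$.} A locally accepted set $J$ of size $n$ is $\bk^n$-feasible, so $V_{\bk^n}([p])\ge n$ and $n\le h$. By (A1), $J$ is $\bk^h$-feasible. So is $R\cap J$, and therefore $|R\cap J|\le V_{\bk^h}(R)$.

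\textbf{Step 3: $\Vct\ge V_{\bk^h}$.} We have $V_{\bk^h}([p])=h$. This is clear if $h=p$. Otherwise it follows from $h\le V_{\bk^h}([p])\le V_{\bk^{h+1}}([p])\le h$. Take a maximal $\bk^h$-feasible subset $J_0$ of $R$, and extend it to a maximal $\bk^h$-feasible subset $J$ of $[p]$. Then $J\supseteq M$, and $|J|=h$ by Step 1. By \eqref{feas}, $J$ is locally accepted. Thus $\Vct(R)\ge|J_0|=V_{\bk^h}(R)$.
\end{proof}

Since $V_\bk(N)=|N|$ exactly when $N$ is $\bk$-feasible, the theorem and \eqref{feas} give, for $M\subseteq N$,
\begin{equation}\label{Ah}
w(N,M)\in A_N\iff w(N,M)\text{ obeys }\bk^{h(M)}.
\end{equation}
When these conditions hold, Step 2 also gives $h(M)\ge|N|$.

\subsection{A lemma on validity and admissibility}

\begin{lemma}\label{lem:adm}
For each $N\subseteq[p]$, let $C_N\subseteq\{+,-\}^{|N|}$ be closed under flips, with $|C_N|\ge T_{|N|}$. Then
\[
V^C(R)=\max\{|R\cap J|:J\supseteq M,\ w(J,M)\in C_J\}
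\]
is valid. Suppose in addition that $|C_N|=T_{|N|}$ for all $N$, and that
\begin{equation}\label{del}
M\subseteq N\subseteq J,\quad w(J,M)\in C_J\quad\Longrightarrow\quad w(N,M)\in C_N .
\end{equation}
Then $V^C$ is admissible. If $|\mN|=n$ and all non-null signs are positive, it errs with probability $1-T_n/2^n=\lfloor\alpha2^n\rfloor/2^n$.
\end{lemma}

\begin{proof}
Every $C_N$ contains the all-minus word, so $J=M$ always qualifies in the maximum.

Condition on the magnitudes and the non-null signs. Then $J=\mN\cup M$ is a fixed set, and $w(J,M)$ is uniform among the words that are minus on $J\setminus\mN$. By (F3), it lies in $C_J$ with probability at least $1-\alpha$. On this event $|R\cap\mN|\le|R\cap J|\le V^C(R)$ for all $R$. This proves validity.

Now assume the additional conditions. Let $\mN=J$ and let all non-null signs be positive, so that $M$ is a uniform subset of $J$. If $w(J,M)\in C_J$, then $V^C$ does not err. Otherwise no superset of $J$ qualifies, by \eqref{del}, so $V^C(J)<|J|$ and $V^C$ errs. This gives the stated probability.

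Finally, let $V'\le V^C$, with $V'(R_1)<V^C(R_1)$ at some data point with negative set $M_1$. Let $J\supseteq M_1$ attain the maximum that defines $V^C(R_1)$ there. Consider the law with the magnitudes fixed at those of this data point, null set $J$, and positive non-null signs. Under this law, $V'$ errs whenever $V^C$ does. It also errs at $M=M_1$, where $V^C$ does not. So $V'$ is free of error for at most $T_{|J|}-1<(1-\alpha)2^{|J|}$ of the $2^{|J|}$ equally likely outcomes, and it is not valid.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion} and Corollary~\ref{cor:never}}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Put $C_N=K_{|N|}$. Then $V^C\le\Vct$, and $V^C$ is valid by Lemma~\ref{lem:adm}.

\textbf{Sufficiency.} By (ii), (F2) and monotonicity, inserting a minus anywhere preserves local acceptance: append it, then move it to the left. So $J\cup M$ is locally accepted whenever $J$ is, and $\Vct=V^C$. Deleting any plus also preserves local acceptance: move it to the end, then remove it. Hence \eqref{del} holds, and Lemma~\ref{lem:adm} gives admissibility.

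\textbf{Necessity.} Let $\Vct$ be admissible, so that $\Vct=V^C$. Define $A_N$ by \eqref{AN}. It contains $K_{|N|}$ and is closed under flips. We claim that $|A_N|=T_{|N|}$ for all $N$.

If not, choose $N$ of the largest size $n$ with $|A_N|>T_n$. Note that $n\ge1$. Let $F$ be the family of negative sets $M\subseteq N$ for which some strict superset of $N$ is locally accepted. If $N=[p]$, then $F$ is empty. Otherwise let $j=\max([p]\setminus N)$. For $M\in F$, (F2) lets us choose the accepted superset so that it contains $j$. Thus $w(N\cup\{j\},M)$ lies in $A_{N\cup\{j\}}$ and has a plus at the position of $j$. By the choice of $n$, (F3) and (F5), we get $|F|\le T_{n+1}/2\le T_n$.

In both cases there is a set $M_1\subseteq N$ with $w(N,M_1)\in A_N$ and $M_1\notin F$. Define $V'=\Vct$, except that $V'(N)=n-1$ when $M=M_1$, where $\Vct(N)=n$. Suppose that $V'$ errs and $\Vct$ does not. Then $M=M_1$, $\mN\supseteq N$, and $\mN$ has a locally accepted superset. Since $M_1\notin F$, this forces $\mN=N$, and all non-null signs are then positive. In that configuration, $V'$ is still free of error for $|A_N|-1\ge T_n$ of the $2^n$ outcomes. So $V'$ is valid, which contradicts admissibility and proves the claim.

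The claim gives $A_N=K_{|N|}$ and (i). If $u{+}\in K_{n+1}$, then $u\in A_{[n]}=K_n$. If $u\in K_n$, let $M$ consist of $n+1$ and the minus positions of $u$. Then $V^C([n])=\Vct([n])=n$, so some superset of $[n]\cup M=[n+1]$ is locally accepted. Hence $u{-}\in A_{[n+1]}=K_{n+1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:never}]
Consider words of length $n$. The set $\{P_1\ge k\}$ consists of the words that begin with $k$ pluses. For $v\ge2$, the set $\{P_v\ge k\}$ is empty if $k>n$ and is the all-plus word if $k=n$. If $k<n$, it contains the $n+1$ words with at most one minus. A union of such sets therefore has size zero, a power of two, or at least $n+1$. Theorem~\ref{thm:criterion}(i) requires size $\lfloor\alpha2^n\rfloor$. For $(\alpha,n)=(0.1,5)$, $(0.05,6)$ and $(0.01,9)$, this equals $3$, $3$ and $5$, none of which is possible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

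Throughout this subsection the suite is a boundary suite satisfying (A1). We use two lemmas.

For $N=\{a_1<\dots<a_n\}$, let $e_r=p-a_r-(n-r)$ be the number of elements of $[p]\setminus N$ larger than $a_r$. For a word $u$ of length $n$, put $e_N(u,v)=e_r$ if the $v$-th minus of $u$ is at position $r$, and $e_N(u,v)=0$ if $|u|_-<v$.

\begin{lemma}\label{lem:pos}
A word $u$ of length $n$ lies in $A_N$ if and only if, for some $t\in\{0,\dots,p-n\}$,
\begin{equation}\label{Et}
P_{v_i}(u)+\max\{0,\,t-e_N(u,v_i)\}<k_i^{n+t}\qquad\text{for all }i\in[m].
\end{equation}
Consequently, if $N'=\{a_1'<\dots<a_n'\}$ and $a_r'\ge a_r$ for all $r$, then $A_{N'}\subseteq A_N$.
\end{lemma}

\begin{proof}
Write $u=w(N,M)$ with $M\subseteq N$. Let $N^t$ consist of $N$ and the $t$ largest elements of $[p]\setminus N$. By (F2), if any superset of $N$ of size $n+t$ is locally accepted, then so is $N^t$. The added elements are pluses, and $\max\{0,t-e_r\}$ of them precede $a_r$. So the left side of \eqref{Et} equals $P_{v_i}(w(N^t,M))$, which proves the equivalence. Increasing $a_r$ decreases $e_r$, which can only make \eqref{Et} harder to satisfy.
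\end{proof}

\begin{lemma}\label{lem:double}
Let $|J|=n\ge1$, $J^\circ=J\setminus\{\max J\}$ and $u\in A_{J^\circ}$. If some $z\in K_n$ has $|z|_+>|u|_+$, then both $u{+}$ and $u{-}$ lie in $A_J$.
\end{lemma}

\begin{proof}
Write $u=w(J^\circ,M)$ with $M\subseteq J^\circ$, so that $u{+}=w(J,M)$. Let $h=h(M)$ and $\ell=\max\{h,n\}$. By \eqref{Ah}, $u$ obeys $\bk^h$. We show that $u{+}$ obeys $\bk^\ell$.

If $v_i\le|u|_-$, then $P_{v_i}(u{+})=P_{v_i}(u)<k_i^h\le k_i^\ell$. If $v_i>|u|_-$, then also $v_i>|z|_-$, because $|z|_-\le|u|_-$. In that case
\[
P_{v_i}(u{+})=|u|_++1\le|z|_+=P_{v_i}(z)<k_i^n\le k_i^\ell .
\]
Now if $\ell=n$, then $u{+}\in K_n\subseteq A_J$. If $\ell=h$, then $u{+}\in A_J$ by \eqref{Ah}. Since $A_J$ is closed under flips, $u{-}\in A_J$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statements about computation are proved in Appendix~\ref{app:alg}.

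\textbf{Step 1: Part (i).} By construction $|B_N|=T_{|N|}$. By (F4), $B_N$ inherits closure under flips from $A_N$. So $V^*$ is valid by Lemma~\ref{lem:adm}. Every set $J$ in \eqref{star} has $w(J,M)\in A_J$, and hence has a locally accepted superset. Thus $V^*\le\Vct$. Finally, $\Vct=V_{\bk^h}\le V_{\bk^p}$ by Theorem~\ref{thm:closed} and (A1).

\textbf{Step 2: Part (ii).} By Lemma~\ref{lem:adm}, it is enough to prove \eqref{del} for the regions $B_N$, and we may delete one element at a time. Let $M\subseteq J$, $|J|=n$ and $w=w(J,M)\in B_J$. Let $j\in J\setminus M$, $N=J\setminus\{j\}$ and $w'=w(N,M)$. A locally accepted superset of $J$ also contains $N$, so $w'\in A_N$. It remains to bound its rank.

Some $z\in K_n$ satisfies $z\succeq w$. Otherwise all words of $K_n\subseteq A_J$ would strictly precede $w$, giving $\rk_J(w)\ge|K_n|+1>T_n$. For this word, $|z|_+\ge|w|_+=|w'|_++1$.

Take any $u\in A_N$ with $u\preceq w'$. The $r$-th element of $N$ is at least the $r$-th element of $J^\circ$, so $u\in A_{J^\circ}$ by Lemma~\ref{lem:pos}. Since $|u|_+\le|w'|_+<|z|_+$, Lemma~\ref{lem:double} shows that $u{+}$ and $u{-}$ lie in $A_J$. The word $w'{+}$ arises from $w$ by moving a plus to the end. So (F2) and (F4) give
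\[
u{-}\prec u{+}\preceq w'{+}\preceq w .
\]
Different words $u$ give disjoint pairs. Therefore
\[
2\,\rk_N(w')\le\rk_J(w)\le T_n\le2T_{n-1},
\]
and $w'\in B_N$.

\textbf{Step 3: The weak coin-flip property in part (iv).} Let $\bk^n=\bk$ for all $n$. Deleting pluses preserves obeying $\bk$, so $A_N=K_{|N|}$. Hence $B_N$ and $\rk_N$ depend only on $n=|N|$, and we write $B_n$ and $\rk_n$. By (F1) and (F4), $B_n$ is monotone.

Let $u\in B_n$. Then $u{-}\in K_{n+1}$ by (F1). Take any $z\in K_{n+1}$ with $z\preceq u{-}$, and let $z'\in K_n$ be $z$ without its last letter. If that letter is a minus, then $z'\preceq u$. If it is a plus, then $|z'|_+<|u|_+$, so $z'\prec u$. It follows that
\[
\rk_{n+1}(u{-})\le2\,\rk_n(u)-1\le2T_n-1\le T_{n+1},
\]
so $u{-}\in B_{n+1}$. By (F2), inserting a minus at any position maps $B_n$ into $B_{n+1}$.

Under the weak coin-flip property, $w(\mN,M)\in B_{|\mN|}$ with probability at least $1-\alpha$. On this event $J=\mN\cup M$ qualifies in \eqref{star}, so $V^*$ does not err. Any competitor that is valid under the weak property is also valid under the coin-flip property, so admissibility follows from Step 2.
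\end{proof}

\subsection{Proof of Corollary~\ref{cor:env}}

\begin{proof}
Take $\bv=(1,\dots,p)$ and
\[
k_{d+1}=\min\{c\in\mathbb Z_{\ge1}: c>f(\min\{c+d,p\},d)\},\qquad d=0,\dots,p-1.
\]
This sequence is nondecreasing because $f$ is. Suppose that a word of length $p$ does not obey $\bk$. By (F1), it has a shortest prefix whose numbers $c$ of pluses and $d$ of minuses satisfy $c\ge k_{d+1}$. Since $\bk$ is nondecreasing, this prefix ends in a plus, and so $c=k_{d+1}>f(c+d,d)$. The envelope thus fails for this word. Hence a proportion at least $1-\alpha$ of the words of length $p$ obey $\bk$. The same holds for shorter lengths, because prefixes of obeying words obey. So $\bk$ defines a boundary suite, and $V^*\le V_\bk$.

By \eqref{interp}, $V_\bk(R)\le V_\bk(\widehat R_i)+|R\setminus\widehat R_i|$. It remains to show that $V_\bk(\widehat R_i)\le f(i,d_i)$, which is trivial if $\widehat R_i$ is empty. Otherwise $d_i<p$ and $\widehat R_i\subseteq S(d_i+1)$, so $V_\bk(\widehat R_i)\le c$ with $c=\min\{i-d_i,\,k_{d_i+1}-1\}$. Either $c=0$, or the definition of $k_{d_i+1}$ gives $c\le f(c+d_i,d_i)\le f(i,d_i)$.
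\end{proof}

\subsection{Proof of Proposition~\ref{prop:cap}}

\begin{proof}
(i) Let $J$ qualify in \eqref{star}, and put $t=|J\setminus M|$, $n=q+t$ and $x=t-q$. It suffices to show that $x\le2\sqrt{qL}+2L$, so assume $x>0$. The words of $K_n\subseteq A_J$ with fewer than $t$ pluses strictly precede $w(J,M)$. Their number is therefore at most $T_n-1<(1-\alpha)2^n$. So more than $\delta2^n$ words have at least $t$ pluses. Hoeffding's inequality gives $\delta<\exp\{-x^2/(2n)\}$, that is, $x^2<2L(2q+x)$. Hence $x<L+\sqrt{L^2+4qL}\le2L+2\sqrt{qL}$.

(ii) Let $c_r$ and $d_r$ count the pluses and minuses among the first $r$ terms of an infinite sequence of fair signs. As in \citet{KR20}, we use the exponential martingale $Z_r=(2-\alpha)^{c_r}\alpha^{d_r}$, which has mean one. Let $\tau$ be the first $r$ with $c_r>\kappa(d_r+1)$. The first $n$ signs disobey $\bk$ only if $\tau\le n$. Since $(2-\alpha)^\kappa=1/\alpha$, we have $Z_\tau>1/\alpha$ on $\{\tau<\infty\}$. With probability $2^{-k_1}$ the sequence begins with $k_1$ pluses, and then $Z_\tau=(2-\alpha)^{k_1}$. Optional stopping gives
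\[
1\ge\frac{\Prob(\tau<\infty)}{\alpha}+2^{-k_1}\Big\{(2-\alpha)^{k_1}-\frac1\alpha\Big\}.
\]
This rearranges to the stated bound, which is positive because $k_1>\kappa$.

(iii) Let $t=\Vct(R\setminus M)<q$. By the proof of Theorem~\ref{thm:closed}, there is a $\bk^h$-feasible set $J_0\subseteq R\setminus M$ of size $t$. Put $J=M\cup J_0$ and $n=q+t$. Then $w(J,M)\in A_J$ by \eqref{feas} and \eqref{Ah}. This word and all its predecessors have fewer pluses than minuses, so its rank is at most $2^{n-1}\le T_n$. Thus $V^*(R)\ge|R\cap M|+t\ge\Vct(R)$. The reverse inequality is Theorem~\ref{thm:main}(i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
The signs are independent, and each is positive with probability $(1+\pi)/2$. So $|R_+|-q=\pi p+O_P(\sqrt p)$. By Proposition~\ref{prop:cap}(i), whenever $\delta>0$,
\begin{equation}\label{gain}
|R_+|-V^*(R_+)\ge\pi p-O_P(\sqrt p)-2\sqrt{pL}-2L .
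\end{equation}

\textbf{Case (a).} By Proposition~\ref{prop:cap}(ii), $L$ is bounded, so \eqref{gain} gives the claim for $V^*$. Extend the signs to an infinite independent sequence with the same law, and define $c_r$ and $d_r$ as above. For each $i$, we have $|S(i)|=c_r$ for some $r$ with $d_r\le i-1$. Also $\lfloor\kappa i\rfloor\ge\kappa(i-1)$. Therefore
\[
|R|-V_\bk(R)\le\max\Big\{0,\ \max_i\big(|S(i)|-\lfloor\kappa i\rfloor\big)\Big\}\le\sup_{r\ge0}(c_r-\kappa d_r).
\]
This random walk has drift $\{1+\pi-\kappa(1-\pi)\}/2<0$, so its supremum is almost surely finite.

\textbf{Case (b).} Let $b=\max_i(k_i^p+v_i)$, and let $s$ be the denominator of $\alpha$. By (A1), every local test depends on at most $b$ signs, so its rejection probability is a multiple of $2^{-b}$. It cannot equal $\alpha$, so $\delta\ge1/(s2^b)$ and $L=o(p)$. Now \eqref{gain} gives the claim for $V^*$. By Theorem~\ref{thm:closed}, $|R|-\Vct(R)\le|S(v_m)|$ for all $R$. The right side has expectation at most $v_m(1+\pi)/(1-\pi)=o(p)$.
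\end{proof}

\section{Validity and cost of Algorithm~\ref{alg}}\label{app:alg}

\textbf{Validity.} Let $\mathcal J$ be the family of sets $J\supseteq M$ with $w(J,M)\in B_J$. By \eqref{Ah}, $t$ is retained exactly when $J_t\in\mathcal J$. The family $\mathcal J$ contains $M$. By Step 2 in the proof of Theorem~\ref{thm:main}, it is closed under deleting elements outside $M$. So the retained values form an interval starting at $0$, and bisection finds its end.

Next, let $J\in\mathcal J$, and obtain $J'$ by replacing some $j\in J\setminus M$ by a larger $j'\notin J$. By (F2), $w(J',M)$ arises from $w(J,M)$ by delays. So it obeys $\bk^h$ and lies in $A_{J'}$. Moreover, $w(J',M)\preceq w(J,M)$ by (F4), and $A_{J'}\subseteq A_J$ by Lemma~\ref{lem:pos}. Hence
\[
\rk_{J'}(w(J',M))\le\rk_J(w(J,M)),
\]
and $J'\in\mathcal J$.

Any $J\in\mathcal J$ with $|J\cap(R\setminus M)|=t$ can be turned into $J_t$ by such deletions and replacements. The maximum in \eqref{star} is therefore attained at some $J_t$, and the algorithm returns $V^*(R)$. It evaluates $O(\log p)$ ranks.

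\textbf{Cost under (A2).} Fix $N$ of size $n$, and let $E_t$ be the set of words satisfying \eqref{Et}. The $i$-th inequality in \eqref{Et} is equivalent to the pair
\[
P_{v_i}(u)<k_i^{n+t},\qquad P_{v_i}(u)-e_N(u,v_i)<k_i^{n+t}-t .
\]
By (A1), the first is preserved when $t$ increases. By (A2), the second is preserved when $t$ decreases. So $\{t:u\in E_t\}$ is an interval for every $u$, and Lemma~\ref{lem:pos} gives
\[
\rk_N(w)=\sum_{t=0}^{p-n}|\{u\in E_t:u\preceq w\}|-\sum_{t=0}^{p-n-1}|\{u\in E_t\cap E_{t+1}:u\preceq w\}| .
\]
Each of these $O(p)$ terms is computed by dynamic programming, reading $u$ from left to right. The state consists of the number $r$ of letters read, the number $d$ of minuses among them, and one bit. The bit equals $1$ if $u$ and $w$ have differed so far and $u$ had a minus at the latest difference.

If the $v_i$-th minus is read at position $r$, then $P_{v_i}(u)=r-v_i$ and $e_N(u,v_i)=e_r$. So the $i$-th inequality can be checked at that transition. The inequalities with $v_i>|u|_-$ depend only on the final value of $d$. At the end, $u\preceq w$ if and only if $d>|w|_-$, or $d=|w|_-$ and the bit is $0$. There are $O(p^2)$ states and transitions, and the final checks take $O(mp)$ operations. One rank thus costs $O(p^3)$ operations, on counts of $O(p)$ bits.

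\textbf{Cost for constant $\bk$.} Let $a(r,c)$ be the number of words of length $r$ with $c$ pluses that obey $\bk$. We have $a(0,0)=1$, and $a(r,c)=0$ unless $0\le c\le r$. By (F1),
\[
a(r,c)=
\begin{cases}
a(r-1,c)+a(r-1,c-1),&\text{if }c<k_i\text{ for all }i\text{ with }v_i>r-c,\\
0,&\text{otherwise}.
\end{cases}
\]
This table takes $O(p^2)$ operations. Recall that $A_N=K_n$. For $w\in K_n$ with $c_r$ pluses among its first $r$ letters,
\[
\rk_n(w)=1+\sum_{c<c_n}a(n,c)+\sum_{r:\,w_r=-}a(r-1,c_r-1).
\]
The first sum counts the words with fewer pluses. For the second, let $u\prec w$ have $c_n$ pluses and last differ from $w$ at position $r$. Then $w_r$ is a minus, $u_r$ is a plus, and the prefixes of $u$ and $w$ of each length at least $r$ have the same letter counts. By (F1), $u$ obeys $\bk$ exactly when its prefix of length $r-1$ does, and that prefix has $c_r-1$ pluses. So one rank costs $O(p)$ operations. This completes the proof of Theorem~\ref{thm:main}(iii) and (iv). \qed

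\end{document}
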